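\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Stable Depth of Randomly Initialized Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of quadratic neurons collapse more easily than conventional ones. The ReLinear strategy of Fan \textit{et al.} avoids this by starting all quadratic weights at zero, but it has been unclear whether a better-tuned random initialization would serve as well. We study this question for fully connected ReLU networks of width $n$ without normalization. A network is called stable if, at initialization, its activations and input Jacobians have mean square of order one in every layer. For neurons with a product term of strength $\theta\gg1/n$ and no power term, we prove a cube-root law: no centered initialization with independent parameters of bounded normalized eighth moments is stable beyond depth of order $(n/\theta^2)^{1/3}$, however the other variances are tuned. A critical Gaussian initialization attains this order. For fixed $\theta$, its rescaled collapse depth converges to the explosion time of a stochastic Riccati equation. With centered Gaussian power weights of variance at least a constant over $n$, the activations and the Jacobians between all pairs of layers remain of order one only to depth $O(\log n)$. Finally, we give a remedy. Setting every power weight to $-1/n$ and shifting one bias makes the critical initialization stable to depth proportional to $n$, for inputs of nearly unit mean square, while the product term keeps a constant strength.
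\end{abstract}

\section{INTRODUCTION}

A quadratic neuron replaces the inner product of a conventional neuron by a polynomial of degree two. In the design studied by Fan \textit{et al.} \cite{fan}, it outputs $\sigma(z)=\max\{z,0\}$, where
\begin{equation}
z=(w^r\cdot x+b^r)(w^g\cdot x+b^g)+w^b\cdot(x\odot x)+c.
\label{eq:neuron}
\end{equation}
We call the first summand the product term and the second the power term. Several other designs \cite{tsapanos,chrysos} use only a product term, and a similar product appears in gated linear units \cite{shazeer}. Randomly initialized quadratic networks often produce exploding outputs. The ReLinear strategy \cite{fan} therefore starts from $w^g=w^b=0$, $b^g=1$, $c=0$, which is a conventional network, and lets the quadratic weights grow slowly.

The explanation offered in \cite{fan} is that, for weights of unit variance, each quadratic layer amplifies a perturbation by an extra factor of two. However, a constant factor per layer can be cancelled by using smaller variances. For conventional ReLU networks, such tuning \cite{he} controls activations and gradients up to a depth proportional to the width \cite{hr,hn}. Two basic questions thus remain. Is the collapse of quadratic networks a matter of tuning, or is there a depth limit that no choice of variances removes? If there is such a limit, must the quadratic terms be switched off to pass it?

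Here we show that the limit exists and determine its order. With a product term alone, the condition that gradients neither vanish nor explode forces the norm of the activations to be only marginally stable. Finite-width noise then accumulates, and the product term feeds it back. As a result, depth $L$ and width $n$ enter through $\theta^2L^3/n$ as well as through the familiar ratio $L/n$. We also show that the limit can be passed without weakening the product term, because a power term with constant negative weights measures the norm and corrects it.

\begin{table}[htb]
\centering
\caption{Stable depth at width $n$.}
\begin{tabular}{l|c|c}
\hline
Initialization & Depth & Source\\
\hline
ReLinear with the variance of \cite{he} ($\theta=0$) & order $n$ & \cite{hr,hn}\\
Best centered product term, no power term, $n\theta$ large & order $(n/\theta^2)^{1/3}$ & Theorems \ref{thm:nogo}, \ref{thm:critical}\\
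Centered Gaussian power weights (Jacobians of all layer pairs) & $O(\log n)$ & Theorem \ref{thm:power}\\
Critical product term, power weights $-1/n$ & $\Omega(n)$ & Theorem \ref{thm:cure}\\
\hline
\end{tabular}
\label{tab:summary}
\end{table}

\textbf{Main Contributions.} Theorem \ref{thm:nogo} proves the cube-root limit for all initializations satisfying (A1)--(A3) below. They need not be Gaussian, and they may vary with the layer as long as the product strengths are comparable. Theorem \ref{thm:critical} attains the limit and identifies the law of the collapse depth. Theorem \ref{thm:power} treats centered Gaussian power weights, and Theorem \ref{thm:cure} proves the remedy. Table \ref{tab:summary} summarizes the results, all of which concern the network at initialization.

\section{RELATED WORK}

\textbf{Quadratic networks.} The analysis of ReLinear in \cite{fan} consists of the amplification estimate above and a convergence result for stochastic gradient descent that assumes a smooth Lipschitz loss. Tangent kernels of polynomial networks at fixed depth were studied in \cite{wu}. We know of no earlier result that determines how the stable depth of a quadratic network depends on its width.

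\textbf{Signal propagation.} Variance maps and critical initialization come from \cite{poole,schoenholz}. The role of $L/n$ was established in \cite{hr,hn,ryh}, and Frobenius norms of Jacobians between layers were used to diagnose criticality in \cite{doshi}. Recent work examines finite-width corrections to the critical point \cite{caesar} and higher derivatives at criticality \cite{singh}.

Three works are closest to ours. Roberts \textit{et al.} \cite{ryh} found half-stable critical points for some smooth activations. Price \textit{et al.} \cite{price} observed that, for shifted ReLU activations, the slope of the variance map equals the gradient gain, so that criticality is unstable. Both observations concern the infinite-width recursion. Li \textit{et al.} \cite{lnr} found finite-time explosion at depth proportional to width, for activations that become linear as the width grows. We keep the nonlinearity at full strength and obtain a finite-width bound that holds for every tuning. Our remedy follows the idea of an attracting fixed point in self-normalizing networks \cite{selu}.

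\textbf{Noisy saddle-node bifurcations.} A one-dimensional map with a quadratic tangency and noise of size $\varepsilon$ has a passage time of order $\varepsilon^{-2/3}$ \cite{etw,hhs}. With $\varepsilon=n^{-1/2}$, this is the origin of our exponent. The limiting Riccati diffusion is classical in the theory of random Schr\"odinger operators \cite{halperin}. Our contribution is to show that centered product networks cannot be tuned to escape this time scale.

\section{INSTABILITY OF QUADRATIC NETWORKS}

Fix an input $x^0\in\mathbb{R}^n$. For $1\le\ell\le L$, let $x^\ell\in\mathbb{R}^n$ be the output of $n$ neurons \eqref{eq:neuron} applied to $x^{\ell-1}$. Let $J_\ell=\partial x^\ell/\partial x^0$, computed by the chain rule with $\sigma'=1_{(0,\infty)}$, and put
\[
v_\ell=\frac{|x^\ell|^2}{n},\qquad d_\ell=\frac{\|J_\ell\|_F^2}{n},\qquad \rho_\ell=\frac{J_\ell^\top x^\ell}{n}\in\mathbb{R}^n .
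\]
Thus $d_\ell$ is the mean squared norm of the gradient obtained by backpropagating a uniformly random unit vector from layer $\ell$. Note that $d_0=1$, $|\rho_0|^2=v_0/n$, and $|\rho_\ell|^2\le v_\ell d_\ell$. For $K\ge1$, the network is \emph{$K$-stable} if
\[
v_\ell,\ d_\ell\in[1/K,K]\qquad\text{for all }0\le\ell\le L .
\]

\subsection{The Cube-Root Law}

We first consider the following centered initializations without a power term.
\begin{itemize}
\item[(A1)] All parameters are independent, and the neurons of a layer are identically distributed. In layer $\ell$, the entries of $w^r$ are i.i.d.\ with variance $\alpha_\ell/n$, those of $w^g$ are i.i.d.\ with variance $\gamma_\ell/n$, and $w^b=0$.
\item[(A2)] The laws of $w^r$, $b^r$, and $c$ are symmetric about zero, and $\E w^g=0$. The bias $b^g$ may have any mean. For $x\ne0$, the variable $z$ has no atom at zero, as is the case when the weights have densities.
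\item[(A3)] Every parameter $X$ satisfies $\|X\|_8\le M\|X\|_2$, where $\|X\|_p=(\E|X|^p)^{1/p}$.
\end{itemize}
The laws may depend on $\ell$, $n$, $L$, and $x^0$. The \emph{strength} of the product term is $\theta_\ell=\alpha_\ell\gamma_\ell/2$. It is the leading coefficient of the variance map
\begin{equation}
V_\ell(v)=\tfrac12\Big[\big(\alpha_\ell v+\E(b^r)^2\big)\big(\gamma_\ell v+\E(b^g)^2\big)+\E c^2\Big].
\label{eq:V}
\end{equation}

In this subsection, $C$ denotes constants that depend only on $K$ and $M$. When considering a single layer, we drop its index, condition on the earlier layers, and mark its outputs by a superscript $+$.

\begin{lemma}\label{lem:layer}
Assume (A1)--(A3) and $v>0$. With $V$ and $V'$ evaluated at $v$,
\begin{equation}
\E v^+=V,\qquad \E\rho^+=V'\rho,\qquad \E d^+=V'd+2\theta|\rho|^2\le2V'd .
\label{eq:means}
\end{equation}
Moreover,
\begin{equation}
\begin{gathered}
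\Var v^+\ge V^2/n,\qquad \E(v^+-V)^4\le CV^4/n^2,\\
\Var d^+\le C(V'd)^2/n,\qquad \E|\rho^+-V'\rho|^2\le CVV'd/n .
\end{gathered}
\label{eq:noise}
\end{equation}
\end{lemma}

\begin{proof}
For one neuron, write $R=w^r\cdot x+b^r$ and $G=w^g\cdot x+b^g$, so that $z=RG+c$. Put $\dot R=J^\top w^r$, $\dot G=J^\top w^g$, and $\dot z=G\dot R+R\dot G$. Then $v^+$, $\rho^+$, and $d^+$ are averages of $n$ independent copies of
\[
\sigma(z)^2,\qquad \sigma(z)\dot z,\qquad 1_{z>0}|\dot z|^2 .
\]
Changing the signs of $(w^r,b^r,c)$ maps $(z,\dot z)$ to $(-z,-\dot z)$. Hence the three means are $\frac12\E z^2$, $\frac12\E[z\dot z]$, and $\frac12\E|\dot z|^2$. The pairs $(R,\dot R)$ and $(G,\dot G)$ are independent, and
\[
\E|\dot R|^2=\alpha d,\quad \E|\dot G|^2=\gamma d,\quad \E[R\dot R]=\alpha\rho,\quad \E[G\dot G]=\gamma\rho,\quad \alpha\E G^2+\gamma\E R^2=2V'.
\]
This gives the identities in \eqref{eq:means}. The inequality follows from $|\rho|^2\le vd$ and $2\theta v\le V'$.

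For independent centered vectors $X_i$ in a Hilbert space and $p\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|\sum X_i\|_p^2\le C_p\sum\|X_i\|_p^2$. Together with (A3), it yields $\|z\|_8^2\le CV$ and $\|\dot z\|_4^2\le CV'd$. Applying it again to the averages gives the upper bounds in \eqref{eq:noise}. Finally, $\sigma(z)^2$ vanishes with probability $1/2$, so $\E\sigma(z)^4\ge2V^2$ by the Cauchy--Schwarz inequality. This gives the lower bound.
\end{proof}

By \eqref{eq:means}, the same number $V'$ multiplies both the Jacobian norm and a small error in $v$. Define
\[
D_0=1,\qquad D_{\ell+1}=V'_{\ell+1}(v_\ell)D_\ell,\qquad I=[1/(2K),\,2K].
\]
Call layer $\ell$ \emph{regular} if $V_\ell(1)$ and $V_\ell'(1)$ lie in $[1/(4K^3),4K^3]$. Since $V_\ell$ is quadratic with nonnegative coefficients, both $V_\ell$ and $V_\ell'$ then lie in $[1/C,C]$ throughout $I$.

\begin{lemma}\label{lem:track}
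Assume (A1)--(A3), that all layers are regular, and that $\theta_\ell\le M\theta$ for all $\ell$. Let $0<\varepsilon\le1/2$. Outside an event of probability at most $C\varepsilon^{-2}(L+\theta L^2)/n$, the following holds for every $\ell\le L$: if $v_j,D_j\in I$ for all $j<\ell$, then $|d_\ell/D_\ell-1|\le\varepsilon$.
\end{lemma}

\begin{proof}
We may assume $v_0\in I$. Stop at the first $\ell$ for which $v_\ell\notin I$, $D_\ell\notin I$, or $|d_\ell/D_\ell-1|>\varepsilon$. Before this time, $d_\ell$, $D_\ell$, and $D_{\ell+1}$ lie in $[1/C,C]$.

The number $D_{\ell+1}$ is determined by the first $\ell$ layers. By Lemma \ref{lem:layer}, the stopped process $\rho_\ell/D_\ell$ is therefore a martingale, with second moment at most $C(\ell+1)/n$. Likewise, the stopped process $d_\ell/D_\ell-1$ is the sum of a martingale with variance at most $C\ell/n$ and a nondecreasing process with increments $2\theta_{\ell+1}|\rho_\ell|^2/D_{\ell+1}$. The latter has mean at most $C\theta L^2/n$ at time $L$. Doob's and Markov's inequalities conclude the proof.
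\end{proof}

\begin{theorem}[Cube-Root Law]\label{thm:nogo}
Assume (A1)--(A3), $0<\theta\le1$, and $\theta\le\theta_\ell\le M\theta$ for all $\ell$. Put $L_*=(n/\theta^2)^{1/3}$. For every input and every depth $L$,
\[
\Prob(\text{the network is $K$-stable})\le2\exp\Big(-\frac{L}{CL_*}\Big)+\frac{C}{(n\theta)^{1/4}},
\]
where $C$ depends only on $K$ and $M$.
\end{theorem}

\begin{proof}
The idea is to compare two independent copies of the network. If both preserve gradients, their norms drift apart. The product term then gives them different gradient gains, which is a contradiction.

\textit{Step 1: reductions.} We may assume $n\theta\ge1$. Suppose that some layer is not regular, and that its input has $v,d\in[1/K,K]$. We have $V(v)/V(1)\in[K^{-2},K^2]$, $V'(v)\le KV'(1)$, and $V'(1)\le2V(1)$. Hence $\E v^+\ge2K$, or $\E v^+\le1/(2K)$, or $\E d^+\le1/(2K)$. By \eqref{eq:noise} and Chebyshev's inequality, the network is then $K$-stable with probability at most $C/n$. So we may assume that all layers are regular.

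Stability at depth $L$ implies stability at smaller depths. At depth $\lfloor L_*(n\theta)^{1/24}\rfloor$, the first term of the claimed bound is at most a constant times the second. We may thus assume $L\le L_*(n\theta)^{1/24}$, which gives $(L+\theta L^2)/n\le2(n\theta)^{-1/4}$. Apply Lemma \ref{lem:track} with $\varepsilon=1/2$. By induction on $\ell$, outside an event of probability $C(n\theta)^{-1/4}$, stability implies
\begin{equation}
v_\ell,\ D_\ell\in I
\label{eq:band}
\end{equation}
for all $\ell\le L$.

Let $B$ be a large integer to be chosen. The constants $C$ in Steps 2--4 do not depend on $B$. Set
\[
m_2=\lceil L_*\rceil,\qquad m_1=B^2m_2,\qquad m=m_1+m_2,\qquad h=\sqrt{Bm_2/n}.
\]
Condition on the network up to a layer at which \eqref{eq:band} holds, and renumber that layer as $0$. Let $p$ be the conditional probability that \eqref{eq:band} holds at the next $m$ layers. It suffices to show $p\le1/2$, since successive blocks then give the bound $2^{-\lfloor L/m\rfloor}$.

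\textit{Step 2: two copies separate.} Continue the network twice, independently, and mark the second copy by a tilde. Let $\tau$ be the first $\ell$ at which one of $v_\ell,\tilde v_\ell,D_{\ell+1},\tilde D_{\ell+1}$ lies outside $I$. Then $p^2\le\Prob(\tau\ge m)$. Since $V_{\ell+1}$ is quadratic, the difference $\Delta_\ell=v_\ell-\tilde v_\ell$ satisfies
\[
\Delta_0=0,\qquad\Delta_{\ell+1}=g_\ell\Delta_\ell+\zeta_{\ell+1},\qquad g_\ell=\tfrac12\big(V'_{\ell+1}(v_\ell)+V'_{\ell+1}(\tilde v_\ell)\big).
\]
For $\ell<\tau$, we have $g_\ell\le C$. Given the past, $\zeta_{\ell+1}$ is then centered, with variance in $[1/(Cn),C/n]$ and fourth moment at most $C/n^2$. The arithmetic--geometric mean inequality gives
\begin{equation}
\prod_{i=j}^{\ell-1}g_i\ \ge\ \Big(\frac{D_\ell\tilde D_\ell}{D_j\tilde D_j}\Big)^{1/2}\ge\frac1{4K^2}\qquad(j\le\ell\le\tau).
\label{eq:gain}
\end{equation}

Define $H_0=1$ and $H_{\ell+1}=\min\{1,g_\ell H_\ell\}$. Thus $H_\ell$ is the minimum of the products in \eqref{eq:gain} over $j\le\ell$, and $H_\ell\in[1/(4K^2),1]$ for $\ell\le\tau$. For $\ell<\tau$,
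\[
\E\big[(\Delta_{\ell+1}/H_{\ell+1})^2\,\big|\,\text{past}\big]\ge(\Delta_\ell/H_\ell)^2+\frac1{Cn}.
\]
Let $S$ be the first $\ell$ with $|\Delta_\ell|\ge h$, and let $S'=\min\{S,\tau,m_1\}$. With $\zeta_0=0$, we have $|\Delta_{S'}|\le Ch+|\zeta_{S'}|$. Summing the fourth moments gives $\E\zeta_{S'}^2\le C\sqrt{m_1}/n$. Optional stopping now yields
\[
\E S'\le Cn\,\E\Delta_{S'}^2\le C(nh^2+\sqrt{m_1})\le Cm_1/B .
\]
Therefore $\Prob(\tau\ge m,\ S\ge m_1)\le C/B$.

\textit{Step 3: they remain apart.} On $\{S<\min(\tau,m_1)\}$, the process $\Delta_\ell/\prod_{i=S}^{\ell-1}g_i$, started at $S$ and stopped at $\tau$, is a martingale. By \eqref{eq:gain}, its increments have conditional variance at most $C/n$. By Doob's inequality, it moves by more than $h/2$ within $m_2$ steps with probability at most $Cm_2/(nh^2)=C/B$. Outside this event, if $\tau\ge m$, then $\Delta_\ell$ has constant sign and $|\Delta_\ell|\ge h/(8K^2)$ for $S\le\ell<S+m_2$.

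\textit{Step 4: their gains disagree.} For these $\ell$, the difference $\log V'_{\ell+1}(v_\ell)-\log V'_{\ell+1}(\tilde v_\ell)$ has the sign of $\Delta_\ell$ and absolute value at least $\theta|\Delta_\ell|/C$. Summing over $\ell$ gives
\[
4\log(2K)\ \ge\ \Big|\log\frac{D_{S+m_2}}{D_S}-\log\frac{\tilde D_{S+m_2}}{\tilde D_S}\Big|\ \ge\ \frac{\theta hm_2}{C}\ \ge\ \frac{\sqrt B}{C}.
\]
This is impossible for large $B$. Thus $\{\tau\ge m\}$ is contained in the exceptional events of Steps 2 and 3. Choosing $B=B(K,M)$ large enough gives $p^2\le C/B\le1/4$.
\end{proof}

\textbf{Remark 1.} Theorem \ref{thm:nogo} also holds for the gated neuron $\sigma(R)G+c$, provided that $R$ has no atom at zero. Its gradient is $1_{R>0}(G\dot R+R\dot G)$. The same computation gives \eqref{eq:means} and the upper bounds in \eqref{eq:noise}, with $\E c^2$ doubled in \eqref{eq:V}. Conditioning on the sign of $R$ gives $\Var v^+\ge(vV'/2)^2/n$, which suffices for regular layers.

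\subsection{Critical Initialization and the Collapse Depth}

For $0\le\theta<1/2$, the \emph{critical initialization} has $b^r=0$, $b^g=1$, $w^b=0$, and centered Gaussian $w^r,w^g,c$ with
\begin{equation}
\alpha=2(1-2\theta),\qquad\gamma=\frac{\theta}{1-2\theta},\qquad\E c^2=2\theta.
\label{eq:critical}
\end{equation}
Its variance map is $V(v)=v+\theta(v-1)^2$. At $v=1$, the product $(w^r\cdot x)(w^g\cdot x)$ carries the fraction $\theta$ of $\E z^2=2$. The case $\theta=0$ is ReLinear with the variance of \cite{he}. At $v=1$, the law of $z$ given $G$ is $\mathcal N(0,\alpha G^2+2\theta)$, so
\[
s^2:=\Var\sigma(z)^2=\tfrac32\E(\alpha G^2+2\theta)^2-1=5+24\theta-36\theta^2 .
\]
Let $W$ be a standard Brownian motion, and let $T$ be the explosion time of
\begin{equation}
dY_t=Y_t^2\,dt+dW_t,\qquad Y_0=0.
\label{eq:riccati}
\end{equation}

\begin{theorem}[Sharpness and Collapse]\label{thm:critical}
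Use the critical initialization with $v_0=1$.

(i) The network is $4$-stable with probability at least $1-C(L+\theta^2L^3)/n$, where $C$ is an absolute constant.

(ii) Fix $0<\theta<1/2$. Let $\tau$ be the first layer with $v_\tau\ge4/\theta$, and put $L_n=(n/(s^2\theta^2))^{1/3}$. As $n\to\infty$, $\tau/L_n$ converges in law to $T$, and
\[
\E T=4\,(3/2)^{2/3}\,\Gamma(4/3)^2\approx4.18 .
\]
If $\Prob(T=t)=0$, then $1_{\tau>tL_n}\,d_{\lfloor tL_n\rfloor}$ converges in law to $1_{T>t}\exp(2\int_0^tY_u\,du)$. For each $j$, conditionally on $\tau<\infty$, we have $v_{\tau+j}\ge2^{2^j}$ with probability at least $1-Cj/n$.
\end{theorem}

\begin{proof}
Write $\eta_\ell=v_\ell-1$. Then $\eta_{\ell+1}=\eta_\ell+\theta\eta_\ell^2+\xi_{\ell+1}$, where the $\xi_\ell$ are martingale differences, and $D_{\ell+1}=(1+2\theta\eta_\ell)D_\ell$.

(i) Let $h=\min\{1/4,1/(16\theta L)\}$, and stop when $|\eta_\ell|>h$. By Doob's inequality, the stopped partial sums of the $\xi_\ell$ stay within $h/2$, except with probability $CL/(nh^2)$. In that case $|\eta_\ell|\le h/2+\theta Lh^2<h$, so the process never stops, and $|\log D_\ell|\le4\theta hL\le1/4$. Apply Lemma \ref{lem:track} with $K=1$ and $\varepsilon=1/2$, and use $2\theta L^2\le L+\theta^2L^3$.

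(ii) Constants may now depend on $\theta$. We use the following form of diffusion approximation \cite[Ch.~11]{sv}. Suppose that Markov chains on $\mathbb R$ start at zero and have time step $\varepsilon\to0$. Suppose that their increments from $y$ have mean $\varepsilon(f(y)+o(1))$, variance $\varepsilon(1+o(1))$, and fourth moment $o(\varepsilon)$, uniformly in $y$, where $f$ is bounded and Lipschitz. Then their interpolated paths converge in law to the solution of $dY=f(Y)\,dt+dW$.

Since the weights are Gaussian, $y_\ell=\theta L_n\eta_\ell$ is a Markov chain. Fix $A>1$. From $|y|\le A$, its increment has mean $y^2/L_n$, variance $(1+o(1))/L_n$, and fourth moment $O(L_n^{-2})$. For $|y|>A$, replace the increment by a Gaussian with mean $A^2/L_n$ and variance $1/L_n$. The cited result applies with $f(y)=\min\{y^2,A^2\}$. A nondegenerate diffusion crosses a level immediately upon reaching it. Hence the original chain stopped on leaving $(-A,A)$, together with its rescaled exit time, converges to the corresponding objects for \eqref{eq:riccati}.

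The diffusion has scale density $e^{-2y^3/3}$. By Feller's test and the formula for mean exit times \cite[Sec.~5.5]{ks}, it explodes to $+\infty$ almost surely, and
\[
\E T=2\int_0^\infty\!\!\int_{-\infty}^y e^{2(u^3-y^3)/3}\,du\,dy .
\]
Each of the regions $u<0$ and $0<u<y$ contributes $(3/2)^{2/3}\Gamma(4/3)^2$ to the double integral. The first integral factors, and the second becomes a beta integral under $u=yr$. As $A\to\infty$, the exit time from $(-A,A)$ increases to $T$, and the probability of leaving at $A$ tends to one.

It remains to bound the time from the upper exit to $\tau$. Before $\tau$, each $\xi_\ell$ has conditional variance at most $C/n$. Start from a value $0<\eta<4/\theta$ and run for $m=\lceil6/(\theta\eta)\rceil\le C/\eta$ steps, stopping at $\tau$. Except with probability $C/(n\eta^3)$, the noise sums stay within $\eta/2$. The process then stays above $\eta/2$, and $m$ steps contribute a drift of at least $m\theta\eta^2/4\ge3\eta/2$. So it reaches $2\eta$, or time $\tau$, within $m$ steps. Repeating this from $\eta\ge A/(\theta L_n)$ and summing the geometric series, we reach $\tau$ within $CL_n/A$ steps, except with probability $C/A^3$. Letting $n\to\infty$ and then $A\to\infty$ proves that $\tau/L_n$ converges in law to $T$.

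Before the exit from $(-A,A)$ and for $\ell\le tL_n$, we have $\log D_\ell=2L_n^{-1}\sum_{j<\ell}y_j+o(1)$. Lemma \ref{lem:track}, with $K$ depending on $A$ and $t$, shows that $d_\ell/D_\ell\to1$ in probability on this event. The same two limits give the assertion about the Jacobian.

Finally, $V(v)\ge\theta v^2$, and $v^+\ge V(v)/2$ except with probability $C/n$. In that case $\theta v^+/2\ge(\theta v/2)^2$. Iterating from $\theta v_\tau/2\ge2$ proves the last assertion.
\end{proof}

\textbf{Remark 2.} Theorems \ref{thm:nogo} and \ref{thm:critical} say how close to ReLinear a centered product network must start. Let $L=o(n)$. If $\theta\ll\sqrt{n/L^3}$, the critical initialization is stable with probability tending to one. If $\theta\gg\sqrt{n/L^3}$, every initialization covered by Theorem \ref{thm:nogo} is stable with probability tending to zero. The constants are not large: for $\theta=1/4$ and $n=1024$, the limiting formula $L_n\E T$ gives about $50$ layers.

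\subsection{Random Power Weights}

Centered random power weights do not help. They make an error in the norm grow faster than a typical perturbation. Let $d_{k,\ell}=\|\partial x^\ell/\partial x^k\|_F^2/n$. The next theorem asks that all these quantities be of order one, which is a stronger requirement than $K$-stability.

\begin{theorem}[Logarithmic Depth]\label{thm:power}
Let all parameters in \eqref{eq:neuron} be independent Gaussians, possibly degenerate, and centered except for $b^g$. Suppose that the neurons of layer $\ell$ are identically distributed, and that the entries of $w^r,w^g,w^b$ have variances $\alpha_\ell/n,\gamma_\ell/n,\mu_\ell/n$, with $\mu_\ell\ge\mu>0$. There is $C=C(K,\mu)$ such that, for $L\ge C\log n$, the probability that
\[
v_\ell,\ d_{k,\ell}\in[1/K,K]\qquad\text{for all }0\le k\le\ell\le L
\]
tends to zero as $n\to\infty$.
\end{theorem}

The proof is given in the Appendix.

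\section{STABILIZATION OF QUADRATIC NETWORKS}

\subsection{The Damped Initialization}

To pass the cube-root limit, a layer must contract errors in the norm without contracting typical perturbations. The norm is only one of $n$ directions, and the power term can act on that direction alone. We keep the critical initialization \eqref{eq:critical}, with two changes:
\begin{equation}
w^b=-\tfrac1n(1,\dots,1),\qquad c\sim\mathcal N(1,2\theta).
\label{eq:damped}
\end{equation}
We call this the \emph{damped initialization}. It subtracts $v-1$ from every preactivation. At $v=1$, the law of $z$ is unchanged, so the product term keeps its share $\theta$. No parameter or operation is added to the neuron \eqref{eq:neuron}.

\begin{theorem}[Linear Depth]\label{thm:cure}
Fix $0<\theta<1/2$. There is $C=C(\theta)$ such that, under the damped initialization,
\[
\Prob(\text{the network is $2$-stable})\ge1-C\Big((v_0-1)^2+\frac Ln\Big).
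\]
\end{theorem}

\subsection{Proof of Stability}

\begin{proof}[Proof of Theorem \ref{thm:cure}]
In the notation of Lemma \ref{lem:layer}, we now have
\[
z=RG+(c-1)-(v-1),\qquad\dot z=G\dot R+R\dot G-2\rho .
\]
Define $V(v)=\E\sigma(z)^2$ and $\chi(v)=\E[1_{z>0}(\alpha G^2+\gamma R^2)]$. Integrating first over the Gaussian bias $c$ shows that both functions are smooth near $1$.

Let $z_0$ be the preactivation at $v=1$. It is symmetric, with $\E z_0^2=2$, and $V(1)=\chi(1)=1$ as for the critical initialization. Without the shift $-(v-1)$, the slope of $V$ at $1$ would be one. The shift adds $-2\E\sigma(z_0)$, so
\[
V'(1)=1-\E|z_0|\in[1-\sqrt2,\,1).
\]
Put $a=\chi'(1)/(1-V'(1))$. Choose $0<\delta\le1/2$ and $\lambda<1$ so that $|a|\delta\le1/8$ and $|V'|\le\lambda$ on $[1-\delta,1+\delta]$.

Consider one layer with $|v-1|\le\delta$ and $d\le2$. The vector $2\rho$ is the gradient of $v$ with respect to the input. Differentiating $\E v^+=V(v)$ therefore gives $\E\rho^+=V'(v)\rho$. Gaussian regression gives
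\[
\dot R=\frac{R}{v}\rho+\dot R^\perp,\qquad\dot G=\frac{G-1}{v}\rho+\dot G^\perp .
\]
The two remainders are centered, independent of each other and of $(R,G,c)$, and have second moments $\alpha(d-|\rho|^2/v)$ and $\gamma(d-|\rho|^2/v)$. Hence
\begin{equation}
\E d^+=\chi(v)d+O(|\rho|^2).
\label{eq:dampedmean}
\end{equation}
As in Lemma \ref{lem:layer}, each of $v^+,\rho^+,d^+$ deviates from its mean by $O(n^{-1/2})$ in $L^4$.

Write $\eta_\ell=v_\ell-1$ and $\epsilon=\eta_0^2+L/n$. By enlarging $C$, we may assume $|\eta_0|\le\delta$. Let $\tau$ be the first $\ell$ with $|\eta_\ell|>\delta$ or $d_\ell\notin[1/2,2]$. The numbers $e_\ell=\E[(\eta_\ell^2+|\rho_\ell|^2)1_{\ell\le\tau}]$ satisfy $e_{\ell+1}\le\lambda^2e_\ell+C/n$. Therefore
\begin{equation}
\sum_{\ell\le L}e_\ell\le C\epsilon .
\label{eq:energy}
\end{equation}
In particular, $\Prob(\tau\le L,\ |\eta_\tau|>\delta)\le C\epsilon$.

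To control the Jacobian, consider $Z_\ell=d_\ell(1+a\eta_\ell)$. Our choice of $a$ gives $\chi'(1)+aV'(1)=a$. By \eqref{eq:dampedmean} and Taylor's formula, for $\ell<\tau$,
\begin{align*}
\E[Z_{\ell+1}\mid\text{past}]&=d_\ell\,\chi(v_\ell)\big(1+a(V(v_\ell)-1)\big)+O(|\rho_\ell|^2+1/n)\\
&=Z_\ell+O(\eta_\ell^2+|\rho_\ell|^2+1/n).
\end{align*}
The conditional variance of $Z_{\ell+1}$ is $O(1/n)$. By \eqref{eq:energy} and the inequalities of Doob and Markov, we have $|Z_\ell-Z_0|\le1/8$ for all $\ell\le\min\{\tau,L\}$, except with probability $C\epsilon$. Since $|Z_0-1|\le1/8$, this bound and $|\eta_\ell|\le\delta$ imply $d_\ell\in[2/3,10/7]$. Outside the two exceptional events, neither stopping condition can occur by time $L$, so the network is $2$-stable.
\end{proof}

\textbf{Remark 3.} The two initializations can be compared at the same $\theta$ and with $v_0=1$. Whenever $n^{1/3}\ll L\ll n$, the probability of stability tends to zero for the critical initialization and to one for the damped initialization. Fan \textit{et al.} \cite{fan} found experimentally that the power term improves accuracy. Theorem \ref{thm:cure} identifies a further use for it.

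\section{DISCUSSION AND CONCLUSION}

We have shown that the instability of centered product networks is not a failure of tuning. Under (A1)--(A3), a product term of constant strength limits the stable depth to order $n^{1/3}$, and this order is attained. This supports the decision in ReLinear to start near a conventional network, and it quantifies how near. The damped initialization shows that a stable start at depth proportional to the width is also possible with a product term of constant strength.

The results concern one input and a fully connected network at initialization. They do not cover residual connections, normalization layers, orthogonal weights, or schemes that rescale a layer after observing its output. They give no guarantee for later gradient steps, and we report no experiments. Whether the damping survives training, and whether it permits larger learning rates for the quadratic weights, are natural next questions.

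\appendix[Proof of Theorem \ref{thm:power}]

Constants depend only on $K$ and $\mu$. It suffices to consider $L=\lceil C_0\log n\rceil$, with $C_0$ chosen at the end.

\textbf{One layer.} Write $z=RG+S$, where $S=w^b\cdot(x\odot x)+c$, and put $u=\frac1n\sum_ix_i^4$. By symmetry, the conditional mean of $(v^+,u^+)$ is $(V,U)=(\frac12\E z^2,\frac12\E z^4)$. These are polynomials in $(v,u)$ of degree at most four, with nonnegative coefficients. Differentiating a Gaussian expectation in its variance gives half the expected second derivative. The derivative of $(V,U)$ at layer $\ell$ is therefore
\[
N_\ell=\begin{pmatrix}\frac12\E F&\frac12\mu_\ell\\[2pt]3\E[z^2F]&3\mu_\ell\E z^2\end{pmatrix},\qquad F=\alpha_\ell G^2+\gamma_\ell R^2 .
\]
Every Gaussian $X$ satisfies $(\E X^2)^2\le\E X^4\le3(\E X^2)^2$, so $\E z^2\,\E F\le\E[z^2F]\le3\E z^2\,\E F$. Thus, in each column of $N_\ell$, the second entry is between $12V$ and $36V$ times the first.

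Let $J$ be any matrix with $n$ rows, determined by the earlier layers and propagated by the chain rule. Define the pairs
\[
q=\tfrac1n\big(\|J\|_F^2,\ 6\|\diag(x)J\|_F^2\big),\qquad r=\tfrac1n\big(2J^\top x,\ 4J^\top(x\odot x\odot x)\big).
\]
Here $r$ is the derivative of $(v,u)$ along $J$, so
\begin{equation}
\E r^+=N_\ell\,r .
\label{eq:r}
\end{equation}
We have $\dot z=G\dot R+R\dot G+\dot S$, where $\dot S=2J^\top(x\odot w^b)$ and $\E|\dot S|^2=\frac23\mu_\ell q_2$. Also, $\E q^+=(\frac12\E|\dot z|^2,\,3\E[z^2|\dot z|^2])$.

Regress $\dot R,\dot G,\dot S$ on $R,G,S$, respectively. The regression parts have second moments at most $\alpha_\ell|r_1|^2/(4v)$, $\gamma_\ell|r_1|^2/(4v)$, and $\mu_\ell|r_2|^2/(4u)$. The remainders are centered, and independent of each other and of $(R,G,S)$. All $L^p$ norms of a Gaussian polynomial of bounded degree are equivalent \cite[Ch.~5]{janson}. Consequently, whenever $v,u\ge1/C$ and $V,\|N_\ell\|\le C$,
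\begin{equation}
\E q^+=N_\ell\diag(1,\tfrac23)\,q+O(|r|^2).
\label{eq:q}
\end{equation}

\textbf{Concentration.} Below we use $O(\log n)$ averages of the types $v^+,u^+,q^+,r^+$. By Chebyshev's inequality, with probability $1-o(1)$, each differs from its conditional mean by at most $n^{-1/2}\log n$ times the conditional $L^2$ norm of one summand. We show that, for large $n$, this event is incompatible with the event in the theorem. Suppose that both hold.

Then $v^+=(1+o(1))V$, $(v^+)^2\le u^+\le CV^2$, and $q_1^+=(\frac12+o(1))\E|\dot z|^2$. Hence $v_\ell,u_\ell\in[1/C,C]$ for $\ell\ge1$. Because $V$ and $U$ have nonnegative coefficients and bounded degree, $\|N_\ell\|\le C$ for $\ell\ge2$. Both entries of the second column of $N_\ell$ are at least $1/C$. Put $N_{k,\ell}=N_\ell\cdots N_{k+1}$. The two entries in each column of such a product are comparable, so
\begin{equation}
\|N_{k,\ell}\|\ge\|N_{j,\ell}\|\,\|N_{k,j}\|/C\qquad(1\le k<j\le\ell).
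\label{eq:super}
\end{equation}

\textbf{Growth of the products.} Fix an integer $B$, and start with $J$ equal to the identity at a layer $k\ge1$. Then $q=(1,6v_k)$. Also $|r|=o(1)$, since $\sum x_i^6\le(\sum x_i^4)^{3/2}\le Cn^{3/2}$. For the next $B$ layers, \eqref{eq:r} and \eqref{eq:q} show that $r$ remains $o(1)$, and that $q$ evolves by the matrices $N_\ell\diag(1,\frac23)$ up to an error $o(1)$.

If $X$ is a positive vector with comparable entries, then $N_\ell\diag(1,\frac23)X\le(1-1/C)N_\ell X$ entrywise, and the left side again has comparable entries. It follows that
\[
1/K\le d_{k,k+B}\le C(1-1/C)^B\|N_{k,k+B}\|+o(1).
\]
Choosing $B$ large and using \eqref{eq:super}, we obtain $\|N_{1,\ell}\|\ge2^{\ell/B}/C$ for all $\ell\le L$.

\textbf{The radial direction.} Now take the single column $J=(\partial x^\ell/\partial x^1)x^1$. At layer $1$, we have $r=(2v_1,4u_1)$ and $q=(v_1,6u_1)$. The Cauchy--Schwarz inequality gives $|r|^2\le C|q|$, so \eqref{eq:q} and concentration imply $|q|\le C^\ell$ at layer $\ell$. In addition, $q_1\le n\,d_{1,\ell}v_1\le K^2n$. The deviation of $r$ from its conditional mean at layer $\ell$ is therefore at most
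\[
\varepsilon_\ell=C\log n\cdot\min\{C^\ell n^{-1/2},\,1\}.
\]
Splitting the sum at a small constant multiple of $\log n$ shows that $\sum_\ell2^{-\ell/B}\varepsilon_\ell=o(1)$. By \eqref{eq:r} and \eqref{eq:super}, the first component of $r$ at layer $L$ is at least
\[
\|N_{1,L}\|\Big(\frac1C-C\sum_{\ell\le L}2^{-\ell/B}\varepsilon_\ell\Big)\ge\frac{2^{L/B}}{C}.
\]
On the other hand, it is at most $2\sqrt{v_Lq_1}\le C\sqrt n$. Taking $C_0=2B$ gives a contradiction for large $n$. \qed

\end{document}
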